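\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\dd}{{\overrightarrow\partial}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\U}{{\mathcal U}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\title{No Reverse Mode for Exact Evaluation\\ of the Directed Subdifferential\\ in Real Arithmetic, Even with Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The directed subdifferential of a function of $d$ variables is built from $d$ nested directional derivatives. For a program with $T$ linear operations, maxima and planar Euclidean norms, this recursion evaluates it along a prescribed orthonormal frame in $O(dT)$ steps, whereas a smooth gradient costs $O(T)$. We prove unconditionally that exact evaluation in real arithmetic with square roots can require $\Omega(T\log d)$ steps. The bound holds for convex sums of Euclidean norms whose real weights are the input, and for randomized algorithms with any positive probability of success. For two other representations of these functions we find the exact number of matrix--vector products and the exact exponent of the cost. For piecewise linear programs with integer data on a word RAM, the factor $d$ cannot be replaced by $d^{1-\delta}$ for any $\delta>0$, provided that the $k$-cycle hypothesis holds. The results apply equally to Nesterov's lexicographic gradient.
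\end{abstract}

\noindent{\bf Key Words:} directed subdifferential, lexicographic derivative, algorithmic differentiation, cheap gradient principle, lower bounds

\noindent{\bf MSC:} 49J52, 68Q17, 65D25, 90C60

\section{Introduction}

Baier, Farkhi and Roshchina \cite{BFR14} showed that the directed subdifferential can be obtained from nested directional derivatives, with no delta-convex decomposition at hand. They also suggested computing it from inner to outer functions, as in algorithmic differentiation, and supplied the calculus rules in \cite{BFR16}. For locally Lipschitz functions the construction is closely tied to Nesterov's lexicographic differentiation \cite{Nes,Khan17}: the numbers stored along one orthonormal frame are the coordinates of a lexicographic gradient.

The price of this exact calculus is one pass through the program for each of the $d$ variables \cite{KB}. For smooth functions the reverse mode removes the factor $d$ \cite{BS,GW}. The lack of a nonsmooth counterpart is pointed out in \cite{BKSW}, and reducing the factor is recorded as an open question in \cite[Sec.~5.2]{BBPP}; see also \cite{Khan18}. There is reason to hope that randomization would help, since Kakade and Lee \cite{KL} used it to compute a Clarke subgradient of a qualified program with constant overhead.

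We show that no such result holds for the directed subdifferential. For all large $d$ and all $T\ge d$ there is a program of length at most $T$, defining a convex function, for which a single prescribed entry of the directed subdifferential costs $\Omega(T\log d)$ operations (Theorem~\ref{thm:main}). Here the algorithm knows the program, receives its real weights, and must return the exact value. It may branch, take square roots and use random numbers, and it need only succeed with positive probability. No unproved hypothesis is used.

Three further results describe settings in which the recursion of \cite{BFR14} is optimal. The first two concern the same convex functions, which contain one inner linear map. If this map is a black box, exactly $d-1$ forward or adjoint calls are needed (Theorem~\ref{thm:box}). If it has the form $D+ABC$ with dense factors, the cost has the exponent of matrix multiplication (Theorem~\ref{thm:mm}). The third result concerns piecewise linear programs with integer data and machines with short words. Under the $k$-cycle hypothesis, it excludes the running time $O(d^{1-\delta}T)$ (Theorem~\ref{thm:pl}).

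The closest earlier lower bounds are due to Bolte, Boustany, Pauwels and Pesquet-Popescu \cite{BBPP}. They proved that $d$ first-order directional derivatives in arbitrary directions can cost as much as a matrix product, and that finding two distinct Clarke subgradients is NP-hard. Neither result bounds the cost along one fixed frame, which for a smooth function is just the cost of the gradient. We know of no earlier lower bound for this problem that allows randomization.

Our tools from algebraic complexity are classical: the generic path of a computation tree (see \cite{BKL} for randomized trees), tensor rank, and Strassen's degree bound combined with the derivative inequality of Baur and Strassen \cite{BS,BCS}. What lets us apply them is the following observation. When the inner linear map is triangular, the directed subdifferential reveals a function of its diagonal. Whatever formula an algorithm uses for this function, its gradient with respect to the whole matrix is triangular with nonzero diagonal, and hence invertible. Differentiating the algorithm therefore recovers entire matrices.

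Section~\ref{sec:pre} fixes the notation and the model of computation. Section~\ref{sec:conv} introduces the convex functions and treats the black-box case, where the observation appears in its simplest form. The lower bounds for known programs are proved in Section~\ref{sec:known}, and Section~\ref{sec:pl} deals with integer data.

\section{Directed Subdifferentials and Programs}\label{sec:pre}

We write $f'(x;l)=\lim_{t\downarrow0}(f(x+tl)-f(x))/t$. Matrices carry the inner product $\langle A,B\rangle=\tr A^\top B$, and logarithms are to base $2$.

For $d=1$ the directed subdifferential $\dd f(x)$ is the pair of numbers $f'(x;\pm1)$, called a directed interval. For $d\ge2$ it is defined in \cite{BFR14} by
$$
\dd f(x)=\big(\dd f_l(0),\,f'(x;l)\big)_{\|l\|=1},\qquad f_l(u)=f'(x;l+\Pi_l^\top u),
$$
where $\Pi_l^\top$ is a fixed linear isometry of $\R^{d-1}$ onto $l^\perp$. It exists for every locally Lipschitz semialgebraic function \cite[Sec.~5.1]{BFR14}.

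To read numbers from this object one chooses a unit vector at each level of the recursion. After applying the isometries, these choices form an orthonormal frame $l_1,\dots,l_d$ of $\R^d$. The numbers read are $a_k=f_k(l_k)$, where
\begin{equation}\label{eq:rec}
f_1=f'(x;\cdot),\qquad f_{k+1}(u)=f_k'(l_k;u)\quad(u\perp l_1,\dots,l_k).
\end{equation}
Unless stated otherwise, we take $x=0$ and the standard frame $e_1,\dots,e_d$. We then call $a(f)=(a_1(f),\dots,a_d(f))$ the \emph{lexicographic gradient}. Our theorems concern only the last number $a_d(f)$, which belongs to the innermost directed interval.

\begin{definition}
A \emph{program} of length $T$ starts from the variables $x_1,\dots,x_d$ and has $T$ further lines, each of one of the forms
$$
u+v,\qquad u-v,\qquad z_ju,\qquad \max\{u,v\},\qquad \|(u,v)\|=\sqrt{u^2+v^2}.
$$
Here $u,v$ are variables or earlier lines, and $z_j$ is a coordinate of a real vector $z$ of \emph{weights}. A \emph{linear circuit} uses only the first three forms.
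\end{definition}

Each line is a positively homogeneous, Lipschitz, semialgebraic function of $x$. The lines $0$ and $\min\{u,v\}$ can be produced in a bounded number of steps. The following rules are known \cite{Nes,KB}; we include their short proof.

\begin{prop}\label{prop:rules}
The map $f\mapsto a(f)$ is linear, and $a(\max\{u,v\})$ is the lexicographically larger of $a(u)$ and $a(v)$. If $(\alpha,\beta)$ is the first nonzero pair among $(a_k(u),a_k(v))$, $k=1,\dots,d$, then
$$
a(\|(u,v)\|)=\frac{\alpha\,a(u)+\beta\,a(v)}{\sqrt{\alpha^2+\beta^2}}.
$$
If there is no such pair, then $a(\|(u,v)\|)=0$. In particular, $a(f)$ can be computed in $O(dT)$ steps for a program of length $T$.
\end{prop}

\begin{proof}
Linearity is clear. Let $F=(u,v)$, let $p_k=(a_k(u),a_k(v))$, and let $\varphi$ be the maximum or the norm on $\R^2$. The chain rule for directional derivatives of Lipschitz maps gives $(\varphi\circ F)_k=\varphi_k\circ F_k$, where $\varphi_1=\varphi$ and $\varphi_{k+1}=\varphi_k'(p_k;\cdot)$. Hence $a_k(\varphi\circ F)=\varphi_k(p_k)$.

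The maximum is unchanged by this recursion as long as the two coordinates of $p_k$ agree. At the first disagreement it becomes the projection onto the larger coordinate. The norm is unchanged as long as $p_k=0$, and then becomes $\langle p_k/\|p_k\|,\cdot\rangle$. A linear form does not change any further.
\end{proof}

\begin{definition}\label{def:alg}
An \emph{algorithm} for a fixed program is a finite computation tree. Its inputs are the weights $z$ and a random real vector $\xi$, whose distribution is arbitrary but does not depend on $z$. It uses real constants, the operations $+,-,\times,/,\sqrt{\phantom{x}}$, and branching on signs. Its \emph{cost} is the largest number of operations and tests on a path. It \emph{computes} a quantity if, for every $z$, it returns the exact value with positive probability. An undefined operation counts as a failure.
\end{definition}

The tree may depend on the program in any way. Our lower bounds also cover, up to a factor $3$, algorithms with bounded expected cost and success probability $2/3$: stop such an algorithm at three times the bound.

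\section{Convex Functions with Triangular Structure}\label{sec:conv}

\subsection{The Innermost Directed Interval}

For $E\in\R^{n\times n}$ consider the convex function of $d=n+1$ variables
\begin{equation}\label{eq:f}
f_E(x,y)=\sum_{i=1}^n\big\|\big(x_i,\ (Ex)_i+y\big)\big\|\qquad(x\in\R^n,\ y\in\R).
\end{equation}
Let $\U$ be the space of upper triangular matrices, and put
$$
\psi(t)=\frac{t}{\sqrt{1+t^2}},\qquad \Psi(E)=\sum_{i=1}^n\psi(E_{ii}).
$$
The function $\psi$ is analytic and semialgebraic, and $\psi'>0$.

\begin{lemma}\label{lem:diag}
If $E\in\U$, then $a_{n+1}(f_E)=\Psi(E)$.
\end{lemma}

\begin{proof}
The two arguments of the $i$-th norm are linear forms that do not involve $x_1,\dots,x_{i-1}$. Their coefficients at $x_i$ are $(1,E_{ii})$, and those at $y$ are $(0,1)$. By Proposition~\ref{prop:rules}, this norm contributes $\psi(E_{ii})$.
\end{proof}

\begin{remark}\label{rem:cheap}\rm
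Other first-order information about $f_E$ is cheap. Zero is a subgradient at the origin. The function is smooth wherever all $x_i\ne0$, so the ordinary reverse mode finds the supporting point of $\partial f_E(0)$ in almost every direction with constant overhead. For $E\in\U$ we even have
$$
\Psi(E)=\lim_{\tau\downarrow0}\frac{\partial f_E}{\partial y}(\tau,\tau^2,\dots,\tau^{n+1}),
$$
and each term of this limit has constant overhead. Thus the lower bounds in this section and the next must distinguish an exact value from its approximations.
\end{remark}

\subsection{Access through Matrix--Vector Products}

Suppose that $E$ is available only through queries $v\mapsto Ev$ and $u\mapsto E^\top u$. These correspond to the forward and reverse passes of algorithmic differentiation. The queries may be adaptive and random, and any measurable processing of the answers is allowed.

\begin{theorem}\label{thm:box}
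The vector $a(f_E)$ can be found with $n$ queries. For every procedure that makes at most $n-1$ queries, and for almost every $E\in\U$, the probability of returning $a_{n+1}(f_E)$ exactly is zero.
\end{theorem}

\begin{proof}
The queries $Ee_1,\dots,Ee_n$ determine $E$. For the lower bound, fix the random choices and let $E$ be standard Gaussian in $\U$. Each query reveals the orthogonal projection of $E$ onto a subspace determined by the earlier answers. By induction, the conditional law of $E$ given all answers is a nondegenerate Gaussian on an affine space $E_0+\mathcal W$. Here $\mathcal W$ consists of those $H\in\U$ with $Hv_j=0$ and $H^\top u_j=0$ for all queried vectors $v_j$ and $u_j$.

Suppose that the output is correct with positive conditional probability. Then the analytic function $\Psi$ is constant on $E_0+\mathcal W$, so $\nabla\Psi(E_0)\perp\mathcal W$. Consequently
$$
\nabla\Psi(E_0)+H_0=\sum_jp_jv_j^\top+\sum_ju_jq_j^\top
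$$
for some strictly lower triangular $H_0$ and some vectors $p_j,q_j$. The left side is triangular with positive diagonal, while the right side has rank at most $n-1$. This is impossible. The assertion now follows from Fubini's theorem.
\end{proof}

\section{Lower Bounds with Known Program Structure}\label{sec:known}

We now let the algorithm see how $E$ is built. Let $J(w)$ be the $n\times n$ matrix of a linear circuit with weights $w$. We use \eqref{eq:f} with
$$
E(z)=D+J(w),\qquad z=(w,D),\quad D\in\R^{n\times n}.
$$
Both $(w,D)$ and $(w,E)$ are global polynomial coordinates on the space of weights. In the second system the set $P=\{z: E(z)\in\U\}$ is a linear space.

\subsection{From an Algorithm to an Invertible Matrix}

Call a sequence of operations $+,-,\times,/,\sqrt{\phantom{x}}$ \emph{regular} at $z_0$ if all its divisors are nonzero and all its radicands are positive at $z_0$. Its results are then analytic near $z_0$ in the whole space of weights.

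\begin{prop}\label{prop:local}
Suppose that an algorithm of cost $S$ computes $a_{n+1}(f_{E(z)})$. Then there are $z_0\in P$ and a sequence of at most $S$ operations, regular at $z_0$, whose result $g(w,D)=G(w,D+J(w))$ has the following properties at all points of $P$ near $z_0$:
\begin{equation}\label{eq:local}
G(w,E)=\Psi(E),\qquad \nabla_wG=0,\qquad L:=\nabla_EG=\nabla_Dg\ \text{ is invertible}.
\end{equation}
\end{prop}

\begin{proof}
By Lemma~\ref{lem:diag}, the pairs $(z,\xi)$ with $z\in P$ on which the algorithm succeeds form a semialgebraic set. By Fubini's theorem we can fix $\xi$ so that it succeeds on a subset of $P$ of positive Lebesgue measure. There are finitely many paths, so the successful inputs of one path have positive measure. They form a semialgebraic set, which therefore contains a nonempty open subset $O$ of $P$.

Shrink $O$ so that each radicand on this path is either identically zero or everywhere positive on $O$. Replace the square roots of the first kind by the constant $0$, and omit the tests. This changes no value on $O$, and the resulting sequence is regular at every $z_0\in O$. We have obtained the first property in \eqref{eq:local}.

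Differentiating it along $P$ gives $\nabla_wG=0$, as well as $L_{ij}=0$ for $i<j$ and $L_{ii}=\psi'(E_{ii})>0$. Hence $L$ is invertible, whatever its entries below the diagonal may be.
\end{proof}

\subsection{Products of Dense Matrices}

The rank of a trilinear form is the least number of products of three linear forms, one in each argument, whose sum is the form. Let $\omega$ be the exponent of real matrix multiplication. We use the standard fact that the form $\tr(XYZ)$ on $n\times n$ matrices has rank at least $n^\omega$ \cite[Chap.~15]{BCS}.

\begin{theorem}\label{thm:mm}
Let $E=D+ABC$ with weights $A\in\R^{n\times4n}$, $B\in\R^{4n\times4n}$, $C\in\R^{4n\times n}$ and $D\in\R^{n\times n}$, so that $f_E$ has a program of length $O(n^2)$. Every algorithm that computes $a_{n+1}(f_E)$ has cost at least $n^\omega/12$. For every $\varepsilon>0$, a deterministic algorithm computes all of $a(f_E)$ at cost $O(n^{\omega+\varepsilon})$.
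\end{theorem}

\begin{proof}
For the upper bound, form $E$ by fast matrix multiplication and apply Proposition~\ref{prop:rules} to the remaining $O(n)$ lines.

For the lower bound, take $g$ and $z_0=(A_0,B_0,C_0,D_0)$ from Proposition~\ref{prop:local}, and let $E_0,L_0$ be the values of $E,L$ at $z_0$. Choose first $U$ and then $V$ in $\R^{4n\times n}$, each with orthonormal columns, such that
$$
A_0U=0,\quad U^\top B_0C_0=0;\qquad V^\top C_0=0,\quad A_0B_0V=0,\quad U^\top B_0V=0.
$$
This is possible because the columns are subject to at most $2n$ and $3n$ linear conditions, respectively. For all $X,Y,Z\in\R^{n\times n}$ we have
$$
(A_0+XU^\top)(B_0+UYV^\top)(C_0+VZ)=A_0B_0C_0+XYZ.
$$
Let $w$ be this triple of factors. Since $G(w,E_0)=\Psi(E_0)$ for all small $X,Y,Z$,
\begin{equation}\label{eq:cubic}
g(w,D_0)=G(w,E_0+XYZ)=\Psi(E_0)+\tr(L_0^\top XYZ)+O(\|(X,Y,Z)\|^4).
\end{equation}
As $L_0$ is invertible, the trilinear form in \eqref{eq:cubic} has rank at least $n^\omega$.

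It remains to bound this rank by $12S$. For a quantity $t$ in the computation of $g(w,D_0)$, write $t_X,t_{XY},t_{XYZ}$, and so on, for its mixed derivatives at $X=Y=Z=0$, viewed as multilinear forms. If $t=\varphi(u^1,u^2)$ is one operation, then, with summation over $i,j,k\in\{1,2\}$,
\begin{align*}
t_{XY}&=\varphi_iu^i_{XY}+\varphi_{ij}u^i_Xu^j_Y,\\
t_{XYZ}&=\varphi_iu^i_{XYZ}+\varphi_{ij}\big(u^i_{XY}u^j_Z+u^i_{XZ}u^j_Y+u^i_{YZ}u^j_X\big)+\varphi_{ijk}u^i_Xu^j_Yu^k_Z.
\end{align*}
The inputs are affine in $(X,Y,Z)$. By induction, every $t_{XY}$ lies in the span of the at most $4S$ products $u^i_Xu^j_Y$ arising from all the operations. The same holds for the other two pairs of arguments. By a second induction, every $t_{XYZ}$ is a sum of these at most $12S$ products, each multiplied by a linear form in the remaining argument. Hence $n^\omega\le12S$.
\end{proof}

\begin{remark}\rm
With two factors, $E=D+AB$, a randomized algorithm of cost $O(n^2\log n)$ exists. Take independent Gaussian numbers $\rho_l$ and tabulate the partial sums of $\rho_lBe_l$ and $\rho_lDe_l$. Each sum $\sum_{l\le j}\rho_lE_{il}$ then costs $O(n)$, and almost surely it vanishes only if all its terms do. Bisection finds the first nonzero entry in each row of $E$, which determines $a_{n+1}(f_E)$ by Proposition~\ref{prop:rules}.
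\end{remark}

\subsection{An Unconditional Superlinear Bound}

Theorem~\ref{thm:mm} gives a polynomial overhead unless $\omega=2$. To obtain an unbounded overhead with no assumption, we replace the dense product by long products of plane rotations.

The degree of an affine complex algebraic set is taken to be the sum of the degrees of its irreducible components. We use the following facts \cite{Hei}, \cite[Chap.~8]{BCS}, where $\pi$ is a linear map:
\begin{equation}\label{eq:bez}
\begin{gathered}
\deg(\mathcal X\cap\mathcal Y)\le\deg\mathcal X\cdot\deg\mathcal Y,\qquad
\deg(\mathcal X\times\mathcal Y)=\deg\mathcal X\cdot\deg\mathcal Y,\\
\deg\overline{\pi(\mathcal X)}\le\deg\mathcal X.
\end{gathered}
\end{equation}

Let $n\ge3$ and $N=n(n-1)/2$, so that $n^2\le3N$. Fix pairs of indices $i_l<j_l$, $l=1,\dots,N$. For $r=(c_l,s_l)_{l\le N}\in\C^{2N}$ put $R(r)=R_N\cdots R_1$, where $R_l$ acts on the coordinates $i_l,j_l$ by the matrix
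$\left(\begin{smallmatrix}c_l&-s_l\\ s_l&c_l\end{smallmatrix}\right)$
and fixes the other coordinates. For real $r$, the map $x\mapsto R(r)x$ has a linear circuit of length $6N$. Let $\Gamma\subset\C^{2N}\times\C^{n\times n}$ be the graph of $R$.

We choose the pairs at random, as in Kac's walk on the rotation group, and count solutions by comparing volumes, as is customary in integral geometry.

\begin{lemma}\label{lem:deg}
The pairs can be chosen so that $\deg\Gamma\ge(\sqrt{n-1}/32)^N$.
\end{lemma}

\begin{proof}
Put $(c_l,s_l)=(\cos\theta_l,\sin\theta_l)$ with $\theta\in[0,2\pi)^N$. Then $R$ is orthogonal, and
$$
\frac{\partial R}{\partial\theta_l}=\sqrt2\,R\,\Xi_l,\qquad
\Xi_l=Q_l^\top\,\frac{e_{j_l}e_{i_l}^\top-e_{i_l}e_{j_l}^\top}{\sqrt2}\,Q_l,\qquad Q_l=R_{l-1}\cdots R_1.
$$
The partial derivatives span a parallelepiped of volume $\nu(\theta)=2^{N/2}\prod_l\delta_l$, where $\delta_l\le1$ is the distance from $\Xi_l$ to the span of $\Xi_1,\dots,\Xi_{l-1}$.

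Fix $\theta$ and choose the pairs independently and uniformly. Given the first $l-1$ pairs, the $N$ possible values of $\Xi_l$ form an orthonormal basis of the skew-symmetric matrices. The conditional mean of $\delta_l^2$, and hence that of $\delta_l$, is therefore at least $(N-l+1)/N$. So the mean of $\prod_l\delta_l$ is at least $N!/N^N\ge e^{-N}$. After integrating over $\theta$, we find a choice of pairs for which
$$
\int\nu(\theta)\,d\theta\ge(2\pi\sqrt2/e)^N\ge3^N.
$$

For a set $I$ of $N$ matrix positions, let $R_I(\theta)\in\R^N$ list the corresponding entries of $R$. By the Cauchy--Binet formula, $\nu\le\sum_I|\det R_I'|$. There are at most $2^{n^2}\le8^N$ sets $I$, so one of them satisfies $\int|\det R_I'|\,d\theta\ge(3/8)^N$.

On the other hand, $R_I$ takes its values in the ball of radius $\sqrt n$ in $\R^N$. The volume of this ball is at most $(2\pi en/N)^{N/2}\le(6/\sqrt{n-1})^N$. By the area formula, some $b\in\R^N$ has at least $(\sqrt{n-1}/16)^N$ preimages at which $\det R_I'\ne0$.

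The angles are local holomorphic coordinates on the complex variety $\{c_l^2+s_l^2=1,\ l\le N\}$. Each of these preimages therefore gives an isolated point in the intersection of $\Gamma$ with these $N$ quadrics and the affine space on which the entries in $I$ equal $b$. By \eqref{eq:bez}, there are at most $2^N\deg\Gamma$ such points.
\end{proof}

\begin{theorem}\label{thm:main}
There are absolute constants $c>0$ and $d_0$ with the following property. For all $T\ge d\ge d_0$ there is a program in $d$ variables, of length at most $T$, whose result $f$ is convex for all real weights, and for which every algorithm computing $a_d(f)$ in the sense of Definition~\ref{def:alg} has cost at least $cT\log d$.
\end{theorem}

\begin{proof}
Let $n\ge3$ and $K\ge8$. With $R$ from Lemma~\ref{lem:deg}, consider $f_E$ for
$$
E=D+\sum_{k=1}^KA_kR(r_k),\qquad A_k\in\R^{n\times n},\quad r_k\in\R^{2N}.
$$
It has a program of length at most $K(6N+2n^2)+2n^2+3n\le6Kn^2$. Given an algorithm of cost $S$, take $g$ and $z_0$ from Proposition~\ref{prop:local}. By \eqref{eq:local} and the chain rule,
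\begin{equation}\label{eq:recover}
\nabla_{A_k}g=(\nabla_Dg)\,R(r_k)^\top\qquad(k=1,\dots,K)
\end{equation}
on $P$ near $z_0$, and $\nabla_Dg$ is invertible there.

(i) We differentiate the computation of $g$ by the smooth reverse mode \cite{BS,GW}. This adds at most four operations for each original one. For instance, the adjoint of $t=\sqrt u$ is $\bar u\leftarrow\bar u+\bar t/(t+t)$. All partial derivatives of $g$ are thus obtained by a sequence of at most $5S$ operations that is regular at $z_0$.

(ii) Introduce complex coordinates for the weights $z$, for the results $t_j$ of these operations, and for $K$ further $n\times n$ matrices $Y_k$. Let $\mathcal V$ be the algebraic set defined by the following equations.
\begin{itemize}
\item[(a)] The $N$ equations $E_{ij}(z)=0$, $i>j$, of degree at most $N+1$.
\item[(b)] For each operation, the corresponding equation $t_j=u\pm v$, $t_j=uv$, $t_jv=u$ or $t_j^2=u$.
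\item[(c)] The $Kn^2$ scalar equations $(\nabla_Dg)Y_k^\top=\nabla_{A_k}g$, where each partial derivative stands for the coordinate or constant that represents it.
\end{itemize}
The equations in (b) and (c) have degree at most two. By \eqref{eq:bez},
\begin{equation}\label{eq:upper}
\deg\mathcal V\le(N+1)^N\,2^{5S+Kn^2}.
\end{equation}

(iii) By \eqref{eq:recover}, the weights $z_0$, the actual results $t_j$ and the matrices $Y_k=R(r_k)$ form a point $p$ of $\mathcal V$. Consider the Jacobian of (a)--(c) at $p$ with respect to $(D_{ij})_{i>j}$, the $t_j$ and the $Y_k$. It is block triangular. Its first diagonal block is the identity, the second is invertible by regularity, and the third is invertible because $\nabla_Dg$ is.

Near $p$, the set $\mathcal V$ is therefore the graph of a holomorphic map of the remaining coordinates, which include all the $r_k$. For real values of these coordinates, local uniqueness and \eqref{eq:recover} give $Y_k=R(r_k)$. By the identity theorem, these polynomial equations hold on a complex neighbourhood of $p$ in $\mathcal V$, and hence on the irreducible component $\mathcal V_0$ through $p$.

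The projection of $\mathcal V_0$ to the coordinates $(r_k,Y_k)_{k\le K}$ thus lies in the irreducible variety $\Gamma^K$ and contains a nonempty open part of it. By \eqref{eq:bez}, $(\deg\Gamma)^K\le\deg\mathcal V$. Lemma~\ref{lem:deg} and \eqref{eq:upper} now yield
$$
KN\big(\tfrac12\log(n-1)-5\big)\le N\log(N+1)+5S+Kn^2.
$$
Since $N+1\le n^2\le3N$ and $K\ge8$, we obtain
\begin{equation}\label{eq:final}
5S\ge KN\big(\tfrac12\log(n-1)-\tfrac14\log n-8\big).
\end{equation}

(iv) Given $T\ge d\ge d_0$, put $n=\min\{d-1,\lfloor\sqrt{T/48}\rfloor\}$ and $K=\lfloor T/(6n^2)\rfloor$. For large $d_0$ we have $n\ge\sqrt d/8\ge3$, $K\ge8$ and $KN\ge T/36$. Place $d-n-1$ unused variables before $(x,y)$; by Proposition~\ref{prop:rules}, this does not change the last coordinate of the lexicographic gradient. The program has length at most $T$, and \eqref{eq:final} gives $S\ge cT\log d$.
\end{proof}

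The weights may also be regarded as variables. This shows that the Baur--Strassen theorem itself has no analogue for the directed subdifferential.

\begin{corollary}
For every large $T$ there is a locally Lipschitz semialgebraic function $F$ of at most $2T$ variables, evaluated by at most $T$ additions, subtractions, multiplications and planar norms, with the following property. Every computation tree as in Definition~\ref{def:alg} that receives a point and returns, with positive probability, the exact entries of $\dd F$ at that point along the standard frame has cost at least $cT\log T$.
\end{corollary}

\begin{proof}
Take $d=T$ in Theorem~\ref{thm:main}, and let $F(x,z)$ be the result of the program with variables $x\in\R^d$ and weights $z$. It is positively homogeneous in $x$ and continuous, so $F'((0,z);(u,\zeta))=F(u,z)$. By \eqref{eq:rec}, the first $d$ entries at $(0,z)$ form the vector $a(F(\cdot,z))$.
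\end{proof}

\section{Piecewise Linear Functions with Integer Data}\label{sec:pl}

The preceding bounds use Euclidean norms and exact real numbers. We now consider \emph{integer programs}, whose only operations are $u+v$, $u-v$ and $\max\{u,v\}$. Their lexicographic gradients are integer vectors. Such a program of length $T$ is \emph{$q$-bounded} if the lexicographic gradients of all its lines have entries of absolute value at most $T^q$.

In this section the program itself is the input, and the machine is a word RAM with words of logarithmic length. For fixed $q$, Proposition~\ref{prop:rules} takes time $O(dT)$ on $q$-bounded programs.

With integer data the triangular structure need not be assumed, because the program can remove the unwanted entries itself. The construction adapts the bit extraction technique for piecewise linear networks (see \cite{BMM}) to the lexicographic order.

\begin{lemma}\label{lem:bits}
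Suppose that a linear circuit of length $s$ without weights computes $x\mapsto Mx$, where $M\in\Z^{n\times n}$ has entries in $[0,2^b)$ and $b\ge1$. One can append $O(n^2b^2)$ lines, depending only on $n$ and $b$, to obtain an integer program in the variables $(x,y)\in\R^{n+1}$ whose result $f$ satisfies $a_{n+1}(f)=\tr M$. The lexicographic gradients of the new lines have entries of size $O(n2^b)$.
\end{lemma}

\begin{proof}
Fix $i$ and start from the line $u=(Mx)_i$. We process $j=1,\dots,i$ and, for each $j$, the positions $l=b-1,\dots,0$. Before the step $(j,l)$ we maintain
$$
a(u)=(0,\dots,0,h,M_{i,j+1},\dots,M_{in},0),\qquad h=M_{ij}\bmod2^{l+1},
$$
with $h$ in position $j$. The step appends
$$
v=3(u-2^lx_j)+2x_j,\qquad \beta_{ijl}=\min\{\max\{v,0\},x_j\},
$$
and replaces $u$ by $u-2^l\beta_{ijl}$. By repeated doubling, this takes $O(b)$ lines.

The first $j-1$ entries of $a(v)$ vanish. Its $j$-th entry is at least $2$ if $h\ge2^l$, and at most $-1$ otherwise. By Proposition~\ref{prop:rules}, $a(\beta_{ijl})=\mu_{ijl}e_j$, where $\mu_{ijl}$ is the $l$-th binary digit of $M_{ij}$. This preserves the stated form of $a(u)$.

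Since $e_i>e_{n+1}>0$ lexicographically, $a(\min\{\beta_{iil},y\})=\mu_{iil}e_{n+1}$. Hence
$$
f=\sum_{i=1}^n\sum_{l=0}^{b-1}2^l\min\{\beta_{iil},y\}
$$
has $a_{n+1}(f)=\tr M$. The bound on the entries follows from the displayed formulas.
\end{proof}

We use the \emph{$k$-cycle hypothesis} of fine-grained complexity \cite{AHRVW} in its randomized form. It states that for every $\varepsilon>0$ there is a $k\ge3$ such that no bounded-error algorithm detects a cycle of length $k$ in a directed graph with $m$ edges in time $O(m^{2-\varepsilon})$.

\begin{theorem}\label{thm:pl}
Assume the $k$-cycle hypothesis. For every $\delta\in(0,1)$ there is a $q$ such that no bounded-error randomized algorithm computes $a_d(f)$ for all $q$-bounded integer programs in time $O(d^{1-\delta}T)$.
\end{theorem}

\begin{proof}
Take $k$ from the hypothesis with $\varepsilon=\delta/4$, put $q=k+1$, and suppose that such an algorithm exists. Consider a directed graph with $m$ edges and no isolated vertices.

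As in colour coding \cite{AYZ}, colour the vertices at random by $\Z/k\Z$, and keep only the edges along which the colour increases by one. A given $k$-cycle survives with probability at least $k^{-k}$, and every surviving closed walk of length $k$ is a cycle. If $A$ is the new adjacency matrix, it suffices to compute $\tr A^k$ for a constant number of colourings.

Split the vertices into $O(\sqrt m)$ groups of at most $\lceil\sqrt m\rceil$ elements. The principal submatrix of $A^k$ belonging to one group has a linear circuit of length $O(km)$ without weights. Its coefficients count walks and are at most $m^k$. Lemma~\ref{lem:bits} turns the trace of this submatrix into $a_d(f)$ for a program with $d=O(\sqrt m)$ and $T=O(m\log^2m)$. Pad the program so that $T\ge m$. It is then $q$-bounded for large $m$.

Run the algorithm $O(\log m)$ times for each group, take the majority answer, and add the traces. The total time, including the construction of the programs, is at most
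$$
m^{1/2}\cdot m^{(1-\delta)/2}\cdot m\cdot(\log m)^{O(1)}=O(m^{2-\delta/4}).
$$
This contradicts the choice of $k$.
\end{proof}

\section{Conclusions}

The exact calculus of the directed subdifferential does not admit a cheap gradient principle. In real arithmetic, the exact value of one prescribed entry can cost an unbounded multiple of the function value, even for convex functions and randomized algorithms. For the same functions, subgradients and supporting points in almost all directions have constant overhead. The recursion through directional derivatives is optimal for the black-box problem of Section~\ref{sec:conv}, and with fast matrix multiplication it has the optimal exponent for three dense factors. For integer programs it is optimal up to a factor $d^{o(1)}$ under the $k$-cycle hypothesis.

Two questions are left open. The unconditional overhead for known programs is only $\log d$, against the upper bound $d$. Also, our unconditional proof needs the Euclidean norm, through which the diagonal entries enter the answer smoothly. For piecewise linear programs they enter only through signs, and we do not know an unconditional superlinear bound for randomized algorithms in that case.

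\end{document}
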